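# A Short Proof of the Sample Complexity Bound for Diffusion Model Training Without an Empirical Risk Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained by stochastic gradient descent (SGD), but most bounds on their sample complexity concern an exact empirical risk minimizer. Gaur, Trivedi, Kunapuli, Bedi and Aggarwal gave an $\widetilde{\mathcal O}(\epsilon^{-4})$ bound for SGD under the Polyak–Łojasiewicz condition. We derive their theorem, with two repairs, from two one-step inequalities: the descent inequality for training and the Gaussian log-Sobolev inequality for sampling. The proof uses no generalization bound, truncation or stochastic calculus, and it imports no discretization theorem. It needs only $\widetilde{\mathcal O}(\epsilon^{-2})$ samples and removes the factor exponential in the network depth. The repairs are that the approximation error enters through a square root, and that logarithmic dependence on the failure probability is obtained by taking a median of mini-batch gradients. One-dimensional examples show that the printed statement is false on both counts.

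## 1 Introduction

A diffusion model generates data by undoing a gradual addition of Gaussian noise. To do so it needs the *score function* of the noisy data at each noise level, which it learns from samples. Its sample complexity is the number of samples after which the generated distribution is within $\epsilon$ of the target in total variation (TV).

Gupta et al. (2024) obtained a bound of $\widetilde{\mathcal O}(\epsilon^{-5})$ for the empirical risk minimizer (ERM) of the score matching loss. Theorem 1 of Gaur et al. (2026a), which we call the *source theorem*, replaces the ERM by SGD. Consider networks of width $W$ and depth $D$, data in $\mathbb R^d$, and $K$ noise levels $\sigma_k$. For failure probability $\delta$, the source theorem asks for

$$
n_k=\Omega\!\left(W^{2D}d^2\,\sigma_k^4\,\epsilon^{-4}\log\frac{4K}{\delta}\right)\tag{1}
$$

samples at level $k$. Its proof still passes through the ERM, so it needs a generalization bound for an unbounded loss. It also relies on Girsanov's theorem and on a discretization theorem proved by Itô calculus.

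In later work on conditional models, Gaur et al. (2026b) analyze online SGD directly on the population loss. They reach $\widetilde{\mathcal O}(\epsilon^{-2})$ samples for the *expected* error, again importing the analysis of the sampler. This leaves the following question.

> *Does the high-probability guarantee have a short proof that covers both training and sampling?*

We give one. For training, a majority vote makes every gradient estimate accurate, and the population loss then decreases deterministically. For sampling, each transition of the sampler is Gaussian, so the log-Sobolev inequality bounds its divergence from the true backward transition. The bound is the score error plus a term that telescopes.

| Reference | Samples | Guarantee | Training analysis | Sampling analysis |
|---|---|---|---|---|
| Gaur et al. (2026a) | $\widetilde{\mathcal O}(W^{2D}d^2\epsilon^{-4})$ | High probability (see Appendix A) | Three-way error split, truncation, Rademacher complexity, quadratic growth, SGD recursion | Girsanov's theorem and two imported bounds |
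| Gaur et al. (2026b) | $\widetilde{\mathcal O}(\epsilon^{-2})$ | Expectation | SGD recursion | Imported reverse-process bound |
| **This work** | $\widetilde{\mathcal O}(\epsilon^{-2})$ | Both | SGD recursion, majority vote | Direct, by the Gaussian log-Sobolev inequality |

*Table 1: Proofs that do not assume access to an ERM. Optimization constants are held fixed in every row.*

The source theorem cannot be proved exactly as printed. Besides excluding a zero learning rate, we change it in two ways, and Appendix A gives a counterexample to each of the original claims.

1. The printed approximation term $\epsilon_{\rm approx}$ becomes $\sqrt{T\epsilon_{\rm approx}}$, where $T$ is the diffusion horizon. The square root is necessary. This term is also what the intermediate bounds of Gaur et al. (2026a) yield, and it is the form used by Gaur et al. (2026b).
2. When only the gradient variance is bounded, the last iterate of plain SGD cannot achieve the factor $\log(1/\delta)$. We obtain this factor by stepping along the most central of several mini-batch gradients. For plain SGD we prove the bound in expectation, and with probability $1-\delta$ within the budget (1) whenever $\delta\ge\epsilon/\sigma_0$.

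Our contributions are the following.

- **A short, complete proof.** The repaired theorem follows from two lemmas, both proved here from textbook inequalities under the assumptions of the source.
- **A smaller sample size.** The high-probability bound holds with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples, without the factor $W^{2D}d^2$.

**Related Works:** The training argument combines known ideas. Working directly with the population loss is the approach of Gaur et al. (2026b), the closest earlier work. The descent recursion is standard (Karimi et al., 2016). The majority rule is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Prasad et al. (2020) analyze descent with robust gradient estimates, and Sadiev et al. (2023) show that plain SGD can fail to have logarithmic dependence on $1/\delta$. Our second counterexample realizes that obstruction in score matching.

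Sampling bounds under a second moment assumption are also known. Benton et al. (2024) prove the one used in the source. Conforti et al. (2025) use the score and Fisher information relative to the Gaussian, which we adopt, and Koike (2026) obtains closely related bounds through the Föllmer process. The projection identity for scores goes back to Blachman (1965).

Among discrete-time proofs, Li et al. (2023) start from the chain rule for relative entropy. Reeves and Pfister (2025) treat a related sampler by a short telescoping argument based on the I-MMSE identity, and our summation follows their pattern. We do not claim the sampling bound as new. Our simplification is to derive it, for the exact update used in the source, by applying the log-Sobolev inequality to each backward transition.

## 2 Preliminaries and Problem Formulation

Let $x_0\sim p_0$ be the data, and let $\gamma$ denote $\mathcal N(0,I_d)$ and its density. The Ornstein–Uhlenbeck process started at $x_0$ has marginals $p_t$ given by

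$$
x_t=e^{-t}x_0+\sqrt{1-e^{-2t}}\,z,\qquad z\sim\gamma\ \text{ independent of }x_0 .
$$

Fix times $0<t_0<\dots<t_K=T$ with $t_0\le1\le T$, and put

$$
\sigma_k^2=1-e^{-2t_k},\qquad \alpha_k=e^{-2(t_k-t_{k-1})},\qquad \beta_k=1-\alpha_k .
$$

On this grid the process is the Markov chain $x_{t_k}=\sqrt{\alpha_k}\,x_{t_{k-1}}+\sqrt{\beta_k}\,z_k$, with independent $z_k\sim\gamma$. Given score estimates $\hat s_k$, the DDPM sampler (Ho et al., 2020) draws $y_K\sim\gamma$ and iterates

$$
y_{k-1}=\frac{y_k+\beta_k\hat s_k(y_k)}{\sqrt{\alpha_k}}+\sqrt{\beta_k}\,z'_k,\qquad k=K,\dots,1,\tag{2}
$$

with independent $z'_k\sim\gamma$. This is the sampler in Algorithm 1 of the source, with noise prediction $-\sigma_k\hat s_k$. Let $\hat p_{t_0}$ be the law of $y_0$ given the trained networks.

Time always runs forward in our notation. The source writes $\kappa$ both for the smallest noise time, which is our $t_0$, and for the smoothness constant, which is our $L$.

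The source takes its discretization bound from a lemma asserting that a suitable grid exists. We allow any grid satisfying

$$
\beta_k\le\tfrac12,\qquad \sigma_k^2\le(1+\Lambda/K)\,\sigma_{k-1}^2\qquad(1\le k\le K).\tag{3}
$$

With $\ell=\log(1/\sigma_0^2)\le\log(2/t_0)$, such a grid exists for $\Lambda=4\ell$ and every $K\ge\max\{6T,2\ell\}$. Take $\lceil K/2\rceil$ steps geometric in $\sigma^2$, whose ratio is at most $e^{2\ell/K}\le1+4\ell/K$. Insert the multiples of $1/3$ in $(t_0,T)$, so that $\beta_k\le1-e^{-2/3}<1/2$. Then insert arbitrary points until there are $K$ steps.

**Problem formulation:** At level $k$, a network $s_\theta$ is trained on the loss

$$
\mathcal L_k(\theta)=\mathbb E_{x\sim p_{t_k}}\|s_\theta(x,t_k)-\nabla\log p_{t_k}(x)\|^2,\qquad \mathcal L_k^*=\inf_\theta\mathcal L_k(\theta).
$$

As in the source, SGD is unprojected, so $\theta$ ranges over a Euclidean space. Let $\Delta>0$ bound the initial gap $\mathcal L_k(\theta_0)-\mathcal L_k^*$ at every level.

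Training consists of $N_k$ updates $\theta_{i+1}=\theta_i-\eta g_i$ and returns $\hat s_k=s_{\theta_{N_k}}(\cdot,t_k)$. Each update computes $m_k$ mini-batch gradients at $\theta_i$, each averaging $b_k$ fresh samples. Around each of these gradients, take the smallest closed ball containing more than half of them. The gradient with the smallest ball is $g_i$, with ties broken by index.

Level $k$ thus uses $n_k=N_kb_km_k$ samples. The case $m_k=1$ is plain mini-batch SGD.

**Objective.** We bound $\mathrm{TV}(p_{t_0},\hat p_{t_0})$ using the following standard facts.

- *Pinsker's inequality.* $\mathrm{TV}(P,Q)^2\le\frac12\mathrm{KL}(P\|Q)$.
- *Chain rule and data processing.* For two Markov chains, the KL divergence between the final laws is at most that between the initial laws plus the sum of the expected divergences between the transitions. Expectations are under the first chain.
- *Gaussian log-Sobolev inequality* (Gross, 1975). If $Q$ is a Gaussian density with covariance $\beta I_d$ and $P$ is a smooth positive density, then $\mathrm{KL}(P\|Q)\le\frac\beta2\int\|\nabla\log(P/Q)\|^2\,dP$.
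- *Hoeffding's inequality* (Hoeffding, 1963). If $m$ independent events each have probability at most $1/4$, then at least half of them occur with probability at most $e^{-m/8}$.

## 3 Sample Complexity of Diffusion Models

We use the four assumptions of the source.

**Assumption 1 (Bounded second moment).** $\mathbb E\|x_0\|^2\le C_1$.

We write $R=\max\{C_1,d\}$. The source also assumes that $p_0$ has a density, which we do not need.

**Assumption 2 (Polyak–Łojasiewicz condition).** There is $\mu>0$ such that $\frac12\|\nabla\mathcal L_k(\theta)\|^2\ge\mu\,(\mathcal L_k(\theta)-\mathcal L_k^*)$ for all $k$ and $\theta$.

**Assumption 3 (Approximation error).** $\mathcal L_k^*\le\epsilon_{\rm approx}$ for all $k$.

**Assumption 4 (Smoothness and bounded gradient variance).** Each $\nabla\mathcal L_k$ is $L$-Lipschitz. At every $\theta$, one fresh sample gives an unbiased estimate of $\nabla\mathcal L_k(\theta)$ with mean squared error at most $\nu^2$.

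The source states unbiasedness and the mini-batch variance bound in the proof of its Lemma 3. We may take $\mu\le L$ and $\nu>0$. As in the source, constants in sample counts may depend on $\eta,\mu,\nu$ and $\Delta$. Ours depend on nothing else.

**Theorem 1 (Total Variation Distance Bound).** *Let Assumptions 1–4 and the grid condition (3) hold. Let $0<\eta\le1/L$ and $\epsilon,\delta\in(0,1)$. Put $a_k=\epsilon^2/\sigma_k^2$ and*

$$
N_k=\Big\lceil\frac1{\eta\mu}\log_+\frac{2\Delta}{a_k}\Big\rceil,\qquad
b_k=\Big\lceil\frac{36\nu^2}{\mu a_k}\Big\rceil,\qquad
m_k=\Big\lceil8\log\frac{KN_k}{\delta}\Big\rceil,\tag{4}
$$

*where $\log_+=\max\{\log,0\}$ and no samples are drawn if $N_k=0$.*

*(a) The number of samples satisfies*

$$
n_k=\mathcal O\!\left(\min\Big\{\frac{\sigma_k^4}{\epsilon^4},\ \frac{\sigma_k^2}{\epsilon^2}\log^2\frac e\epsilon\Big\}\log\frac{4K}\delta\right),\tag{5}
$$

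*so the budget (1) suffices. With probability at least $1-\delta$,*

$$
\mathrm{TV}(p_{t_0},\hat p_{t_0})\le\sqrt R\,e^{-T}+(1+\Lambda)\sqrt{\frac RK}+\epsilon\sqrt{T+\log\frac1{t_0}}+\sqrt{T\epsilon_{\rm approx}} .\tag{6}
$$

*(b) Suppose $T=\log(1/\epsilon)$, $t_0\ge\epsilon$ and $K\ge(1+\Lambda)^2\epsilon^{-2}$. Training with $\epsilon/\sqrt{2T}$ in place of $\epsilon$ stays within the budget (1) and gives, with probability at least $1-\delta$,*

$$
\mathrm{TV}(p_{t_0},\hat p_{t_0})\le(1+2\sqrt R)\,\epsilon+\sqrt{T\epsilon_{\rm approx}} .
$$

*(c) For plain SGD ($m_k=1$), the right side of (6) bounds $\mathbb E\,\mathrm{TV}(p_{t_0},\hat p_{t_0})$. If $a_k$ is replaced by $\delta a_k$ in $N_k$ and $b_k$, then (6) holds with probability at least $1-\delta$. This stays within the budget (1) whenever $\delta\ge\epsilon/\sigma_0$.*

The error bounds remain valid for any larger batch sizes $b_k$.

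For a fixed stopping time, the second term of (6) is $\mathcal O(1/\sqrt K)$, uniformly in $T$. As $t_0\to0$, its factor $\Lambda$ grows like $\log(1/t_0)$. The source's $\mathcal O(1/\sqrt K)$ suppresses the larger factor $T+\log(1/t_0)$ from Corollary 1 of Benton et al. (2024).

**The target $p_{t_0}$.** Like the source theorem, Theorem 1 concerns the early-stopped law. Any available bound on $\mathrm{TV}(p_0,p_{t_0})$ can be added to (6) by the triangle inequality.

**Proof of Theorem 1.** Let $A(k)=\mathbb E_{x\sim p_{t_k}}\|\hat s_k(x)-\nabla\log p_{t_k}(x)\|^2$. We use two lemmas, proved in Appendix B. The first handles initialization, discretization and score error together.

**Lemma 1 (Sampling Error).** *Under Assumption 1 and (3), any measurable $\hat s_1,\dots,\hat s_K$ satisfy*

$$
\mathrm{KL}(p_{t_0}\|\hat p_{t_0})\le Re^{-2T}+\frac{R\Lambda(1+\Lambda)}{2K}+\sum_{k=1}^K\beta_kA(k).
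$$

For the trained network, $A(k)=\mathcal L_k(\theta_{N_k})$. This is the quantity that SGD decreases, so it needs no decomposition.

**Lemma 2 (Optimization Error).** *Let Assumptions 2 and 4 hold, and let $0<\eta\le1/L$ and $a>0$. Run $N\ge(\eta\mu)^{-1}\log_+(2\Delta/a)$ updates, each with $m$ mini-batches of size $b\ge36\nu^2/(\mu a)$. Then*

$$
\mathcal L_k(\theta_N)-\mathcal L_k^*\le a
$$

*with probability at least $1-Ne^{-m/8}$. If $m=1$, the same inequality holds in expectation.*

*Part (a).* By Lemma 2, Assumption 3 and a union bound, with probability at least $1-\delta$ we have $A(k)\le\epsilon_{\rm approx}+\epsilon^2/\sigma_k^2$ for every $k$. Writing $v_k=e^{2t_k}-1$, we have

$$
\sum_k\beta_k\le2T,\qquad
\sum_k\frac{\beta_k}{\sigma_k^2}=\sum_k\Big(1-\frac{v_{k-1}}{v_k}\Big)\le\log\frac{v_K}{v_0}\le2T+\log\frac1{t_0}.
$$

Hence

$$
\sum_k\beta_kA(k)\le2T\epsilon_{\rm approx}+\epsilon^2\Big(2T+\log\frac1{t_0}\Big).\tag{7}
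$$

Lemma 1, Pinsker's inequality and subadditivity of the square root give (6).

To count samples, let $q=2\Delta\sigma_k^2/\epsilon^2$. If $q\le1$, then $n_k=0$. Otherwise (4) gives $n_k=\mathcal O\big(q(1+\log q)^2\log(4K/\delta)\big)$. Both bounds in (5) follow, because $(1+\log q)^2\le2q$ and $q\le2\Delta/\epsilon^2$.

*Part (b).* The error bound follows from (6), since $T+\log(1/t_0)\le2T$. By (5), the sample count is $\mathcal O\big(\sigma_k^2\epsilon^{-2}\log^3(e/\epsilon)\log(4K/\delta)\big)$. This is within (1) because $\sigma_k^2\epsilon^{-2}\ge t_0/(2\epsilon^2)\ge1/(2\epsilon)$.

*Part (c).* For $m_k=1$, Lemma 2 gives (7) in expectation, and Jensen's inequality gives the first claim. With targets $\delta a_k$, the nonnegative variable $\sum_k\beta_k(A(k)-\mathcal L_k^*)$ has mean at most $\delta\sum_k\beta_ka_k$. Markov's inequality then gives (7), and hence (6), with probability at least $1-\delta$.

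In this case $n_k=0$ if $q\le\delta$, and otherwise $n_k=\mathcal O\big((q/\delta)(1+\log(q/\delta))\big)=\mathcal O\big((\delta a_k)^{-4/3}\big)$. If $\delta\ge\epsilon/\sigma_0$, then $\delta\ge\sqrt{a_k}$, so $n_k=\mathcal O(a_k^{-2})=\mathcal O(\sigma_k^4\epsilon^{-4})$. ∎

## 4 Conclusion and Future Work

After the two repairs, the guarantee of Gaur et al. (2026a) follows from one inequality per training step and one per sampling step. The assumptions concern the population loss and the samples are fresh, so no empirical minimizer enters the proof. The architecture matters only through $\epsilon_{\rm approx}$ and the optimization constants.

Those constants may depend badly on the network and on $t_0$, and controlling them for realistic architectures is a separate problem. We have also not determined the best dependence on $T$ in the approximation term.

## References

- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*. arXiv:2308.03686.
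- N. Blachman (1965). The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* 11.
- G. Conforti, A. Durmus and M. Gentiloni Silveri (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.* arXiv:2308.12240.
- M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi and V. Aggarwal (2026a). Improved sample complexity for diffusion model training without empirical risk minimizer access. *TMLR*. arXiv:2505.18344.
- M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi and V. Aggarwal (2026b). Finite-time online sample complexity for conditional diffusion models. arXiv:2611.01562.
- L. Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- S. Gupta, A. Parulekar, E. Price and Z. Xun (2024). Improved sample complexity bounds for diffusion model training. *NeurIPS*. Corrected version: arXiv:2311.13745.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
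- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- D. Hsu and S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR* 17.
- H. Karimi, J. Nutini and M. Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
- Y. Koike (2026). Connections between the Föllmer process and the denoising diffusion probabilistic model. arXiv:2605.18040.
- G. Li, Y. Wei, Y. Chen and Y. Chi (2023). Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- A. Prasad, A. S. Suggala, S. Balakrishnan and P. Ravikumar (2020). Robust estimation via robust gradient estimation. *J. R. Stat. Soc. B* 82. arXiv:1802.06485.
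- G. Reeves and H. D. Pfister (2025). Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.
- A. Sadiev, M. Danilova, E. Gorbunov, S. Horváth, G. Gidel, P. Dvurechensky, A. Gasnikov and P. Richtárik (2023). High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*. arXiv:2302.00999.

## Appendix A: Note about Gaur et al. (2026a)

The source proof moves $\epsilon_{\rm approx}$ outside a square root in its last step. It also uses an SGD bound proved in expectation as a high-probability bound. The examples below show that both resulting claims are false. They are not used in the proof of Theorem 1.

Fix $t_0$, and take $d=1$, $s_\theta(x,t)=\theta-x$ and $\theta_0=1$. For centered data with $\mathbb Ex_0^2\le2$,

$$
\mathcal L_k(\theta)=\theta^2+\mathbb E_{x\sim p_{t_k}}\big(x+\nabla\log p_{t_k}(x)\big)^2 .
$$

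The usual denoising gradient $2(\theta-x_{t_k}+z/\sigma_k)$ is unbiased and has variance at most $8/\sigma_0^2$. Thus Assumptions 1, 2 and 4 hold with fixed constants, including $\mu=L=2$, and $\Delta=1$.

With trained parameters $\hat\theta_k$, the update (2) becomes

$$
y_{k-1}=\sqrt{\alpha_k}\,y_k+\frac{\beta_k}{\sqrt{\alpha_k}}\hat\theta_k+\sqrt{\beta_k}\,z_k'.
$$

Hence $\hat p_{t_0}=\mathcal N(\bar\theta,1)$ with $\bar\theta=\sum_kw_k\hat\theta_k$, where the weights $w_k>0$ depend only on the grid.

**The approximation term cannot be linear.** Let $p_0=\mathcal N(0,1+c)$ with $0<c\le1$. Then $p_t=\mathcal N(0,\tau_t^2)$ with $\tau_t^2=1+ce^{-2t}$. The minimal loss is $(\tau_t^2-1)^2/\tau_t^2$, so Assumption 3 holds with $\epsilon_{\rm approx}=c^2$.

Let $\Phi$ be the standard normal distribution function. The interval $[\bar\theta-1,\bar\theta+1]$ has mass $2\Phi(1)-1$ under $\hat p_{t_0}$ and at most $2\Phi(1/\tau_{t_0})-1$ under $p_{t_0}$. For every grid and every outcome of training, therefore,

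$$
\mathrm{TV}(p_{t_0},\hat p_{t_0})\ge2\Phi(1)-2\Phi(1/\tau_{t_0})\ge c_1\sqrt{\epsilon_{\rm approx}},
$$

where $c_1>0$ depends only on $t_0$. Taking $\epsilon=c^2$ and $c\to0$ contradicts any bound $\mathcal O(\epsilon+\epsilon_{\rm approx})$, even with logarithmic factors.

**Plain SGD cannot achieve $\log(1/\delta)$.** Let $x_0=Z+cS$ with $0<c\le1/2$. Here $Z$ is standard normal, and $S$ is independent and symmetric with $\mathbb P(S\ge s)=s^{-3}/2$ for $s\ge1$. Thus $\mathbb ES^2=3$.

We have $x_t=Z'+ce^{-t}S$ with $Z'$ standard normal and independent of $S$. Differentiating this convolution gives $x+\nabla\log p_t(x)=ce^{-t}\,\mathbb E[S\mid x_t=x]$, so Assumption 3 holds with $\epsilon_{\rm approx}=3c^2$. Fix $T$, $K$, $\epsilon$ and $c$ so that the claimed TV bound, with either form of the approximation term, is below $1/2$.

Run plain SGD with any fixed $\eta\in(0,1/2]$ and any deterministic batch sizes, using at most $n$ fresh samples per level and making at least one update. Choose a sample in the last batch of some level $k$, and let $b\le n$ be the size of that batch. Its component $S$ enters the output as

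$$
\bar\theta=\frac{2\eta c\,w_ke^{-t_k}}{b}\,S+V,\qquad V\text{ independent of }S.
$$

Conditioning on $V$ and using the symmetry of $S$ gives $\mathbb P(|\bar\theta|\ge10)\ge c_2n^{-3}$, with $c_2>0$ independent of $n$.

On this event, Chebyshev's inequality shows that $[-5,5]$ has mass at least $23/25$ under $p_{t_0}$ and at most $1/25$ under $\hat p_{t_0}$. So the claimed bound fails with probability at least $c_2n^{-3}$. The budget (1) permits $n=\mathcal O(\log(1/\delta))$, and then $c_2n^{-3}>\delta$ for all small $\delta$.

## Appendix B: Proofs of Intermediate Lemmas

### B.1 Bounding the Sampling Error

*Proof of Lemma 1.* We may assume that every $A(k)$ is finite. Define the density, score and Fisher information relative to $\gamma$:

$$
f_k=\frac{p_{t_k}}\gamma,\qquad u_k(x)=\nabla\log f_k(x)=\nabla\log p_{t_k}(x)+x,\qquad J_k=\mathbb E\|u_k(x_{t_k})\|^2 .
$$

Put $\hat u_k(x)=\hat s_k(x)+x$, so that $A(k)=\mathbb E\|u_k(x_{t_k})-\hat u_k(x_{t_k})\|^2$.

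Differentiating the Gaussian convolution gives $\nabla\log p_{t_k}(x_{t_k})=-\mathbb E[z\mid x_{t_k}]/\sigma_k$. Hence $u_k(x_{t_k})=e^{-t_k}\,\mathbb E[x_0-e^{-t_k}z/\sigma_k\mid x_{t_k}]$, and Jensen's inequality gives

$$
J_k\le e^{-2t_k}\Big(C_1+\frac{e^{-2t_k}d}{\sigma_k^2}\Big)\le\frac{Re^{-2t_k}}{\sigma_k^2}.\tag{8}
$$

**One step.** Fix $k$, write $\alpha=\alpha_k$ and $\beta=\beta_k$, and let $G_y$ be the density of $\mathcal N(\sqrt\alpha\,y,\beta I_d)$. Since $\gamma(x)G_x(y)=\gamma(y)G_y(x)$, Bayes' rule gives the density of $x_{t_{k-1}}$ given $x_{t_k}=y$ as

$$
P_y(x)=\frac{f_{k-1}(x)\,G_y(x)}{f_k(y)},\qquad f_k(y)=\mathbb E_{z\sim\gamma}\,f_{k-1}\big(\sqrt\alpha\,y+\sqrt\beta\,z\big).
$$

Differentiate the second identity and divide by $f_k(y)$ to get

$$
u_k(x_{t_k})=\mathbb E\big[\sqrt\alpha\,u_{k-1}(x_{t_{k-1}})\mid x_{t_k}\big].\tag{9}
$$

Differentiation under the expectation is valid because $p_{t_{k-1}}$ and its gradient are bounded, so that $\|\nabla f_{k-1}(x)\|\le C(1+\|x\|)e^{\|x\|^2/2}$, while $\beta<1$.

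By (2), the sampler's transition from $y$ is $Q_y=\mathcal N\big(\sqrt\alpha\,y+\beta\hat u_k(y)/\sqrt\alpha,\ \beta I_d\big)$. Therefore

$$
\nabla_x\log\frac{P_y(x)}{Q_y(x)}=u_{k-1}(x)-\frac{\hat u_k(y)}{\sqrt\alpha}.
$$

Apply the log-Sobolev inequality, average over $y\sim p_{t_k}$, and use the orthogonality given by (9):

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(P_y\|Q_y)
&\le\frac\beta{2\alpha}\,\mathbb E\big\|\sqrt\alpha\,u_{k-1}(x_{t_{k-1}})-\hat u_k(x_{t_k})\big\|^2\\
&=\frac\beta{2\alpha}\big(\alpha J_{k-1}-J_k+A(k)\big).
\end{aligned}\tag{10}
$$

**Summation.** Let $M_k=e^{2t_k}J_k$ and $\lambda=\Lambda/K$. By (9) and Jensen's inequality, $M_k\le M_{k-1}$. By (8), $\sigma_k^2M_k\le R$. Using $\sigma_k^2-\sigma_{k-1}^2\le\lambda\sigma_{k-1}^2$ twice, we obtain

$$
\begin{aligned}
\frac{\beta_k}{\alpha_k}(\alpha_kJ_{k-1}-J_k)
&=(\sigma_k^2-\sigma_{k-1}^2)(M_{k-1}-M_k)\\
&\le\lambda\sigma_{k-1}^2(M_{k-1}-M_k)\\
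&\le\lambda\big(\sigma_{k-1}^2M_{k-1}-\sigma_k^2M_k\big)+\lambda^2R .
\end{aligned}
$$

The sum over $k$ telescopes and is at most $\lambda R+K\lambda^2R=R\Lambda(1+\Lambda)/K$.

For the initial laws, the log-Sobolev inequality and (8) give $\mathrm{KL}(p_T\|\gamma)\le J_K/2\le Re^{-2T}$, since $\sigma_K^2\ge1/2$. Now apply the chain rule to the Markov chains $(x_{t_K},\dots,x_{t_0})$ and $(y_K,\dots,y_0)$. Inserting (10) and using $\alpha_k\ge1/2$ proves the lemma. ∎

### B.2 Bounding the Optimization Error

*Proof of Lemma 2.* Write $e_i=\mathcal L_k(\theta_i)-\mathcal L_k^*$ and $h_i=\nabla\mathcal L_k(\theta_i)$. Smoothness, $\eta\le1/L$ and Assumption 2 give, for any vector $g_i$,

$$
\begin{aligned}
e_{i+1}&\le e_i-\eta\langle h_i,g_i\rangle+\frac\eta2\|g_i\|^2\\
&=e_i-\frac\eta2\|h_i\|^2+\frac\eta2\|g_i-h_i\|^2\\
&\le(1-\eta\mu)\,e_i+\frac\eta2\|g_i-h_i\|^2 .
\end{aligned}\tag{11}
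$$

If $\|g_i-h_i\|^2\le\mu a$ for all $i<N$, then iterating (11) gives $e_N\le e^{-\eta\mu N}\Delta+a/2\le a$. For $m=1$ we have $\mathbb E\|g_i-h_i\|^2\le\nu^2/b\le\mu a$, and the same iteration gives $\mathbb Ee_N\le a$.

For general $m$, condition on the past and put $\rho=2\nu/\sqrt b$. Call a mini-batch gradient *good* if it lies within $\rho$ of $h_i$. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-m/8}$.

On that event, the ball of radius $2\rho$ around any good gradient contains a majority. The selected ball, centered at $g_i$, therefore has radius at most $2\rho$. It contains a good gradient, because two majorities intersect. Hence

$$
\|g_i-h_i\|^2\le9\rho^2=\frac{36\nu^2}{b}\le\mu a .
$$

A union bound over the $N$ updates completes the proof. ∎
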